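\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vg}{\widehat V}
\newcommand{\Vm}{\widetilde V}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{State Locality Suffices: Near-Optimal Action Repetition\\
under Every Local Trigger in Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Action repetition holds an action until a trigger, such as the exit from a safe region, grants the next decision. We determine the worst-case loss in return up to a logarithmic factor. We consider controlled diffusions of fixed dimension on a finite horizon, with bounded Lipschitz coefficients and running reward. The noise may be degenerate and may depend on the action. A trigger is \emph{$\rho$-local} if it never lets the time--state pair stay farther than $\rho$ from the last decision point for a time $\rho^2$. We prove that a single policy, depending only on the model and on $\rho$, loses $O(\rho\log^5(1/\rho))$ against continuous control under \emph{every} $\rho$-local trigger, including adversarial ones. A loss of order $\rho$ is unavoidable in the worst case. The result covers Safe Action Repetition with a time limit, for safe regions of any shape and for all discretization time scales $\delta\le\rho^2$ at once. It also gives the exponent $1/2$ for arbitrarily jittered clocks, whereas the best published exponent for this class is $1/4$ and requires a perfectly regular clock.
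\end{abstract}

\section{Introduction}

An agent in a continuous-time environment can revise its action only at certain moments. Making these moments very frequent causes trouble for learning, since action values collapse \cite{tallec} and the variance of policy gradient estimators diverges \cite{munos,park}. Park, Kim and Kim \cite{park} therefore proposed Safe Action Repetition (SAR), which keeps an action until the state leaves a small \emph{safe region}. Their rationale is \emph{state locality}: an optimal policy is a function of the state, so no new decision should be needed while the state has barely moved. Their experiments indicate that the resulting performance is largely independent of the discretization time scale $\delta$.

This rationale is not yet a guarantee. Optimal actions can be discontinuous in the state, and with degenerate noise the value function need only be Lipschitz. Even for a regular clock of period $\delta$, the best published bound on the loss is, to our knowledge, $O(\delta^{1/4})$ \cite{jpr}. This is the \emph{square root} of the distance $\rho=\sqrt\delta$ that the state travels between decisions. Safe regions add a second difficulty. Their decision times are correlated with the noise, and they change with the shape of the region, with the state normalization and with the sampling rate. When the action affects the noise, each of about $\rho^{-2}$ such decision times perturbs the state by about $\rho$. Left uncorrected, these perturbations add up to a constant.

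We show that state locality nevertheless suffices, at essentially the best possible rate. Moreover, the policy does not need to know which trigger it will meet. For finite-horizon controlled diffusions with bounded Lipschitz coefficients and running reward, our contributions are the following.
\begin{itemize}
\item We construct one policy that loses $O(\rho\log^5(1/\rho))$ under every $\rho$-local trigger (Theorem~\ref{th:main}). No ellipticity, convexity or regularity in the action is assumed. The construction uses the model, and the constant depends on the dimension.
\item We deduce a $\delta$-invariance guarantee for SAR. We also deduce a loss of $O(\bar\delta^{1/2}\log^5(1/\bar\delta))$ for any non-anticipating decision times with gaps at most $\bar\delta$ (Corollary~\ref{cor:sar}).
\item We show that these bounds are tight up to the logarithmic factor (Proposition~\ref{prop:lower}).
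\end{itemize}

\section{Related Work}

\textbf{Action repetition.}
FiGAR \cite{figar} lets the policy choose a duration, whereas SAR \cite{park} ends a repetition according to the state. The theory in \cite{park} concerns gradient variance and does not bound the loss in return. Metelli et al.\ \cite{metelli} bound the loss from a fixed repetition count in discrete time, and Treven et al.\ \cite{treven} study learning with durations chosen by the agent. The comparison between state-based and time-based sampling goes back at least to \AA str\"om and Bernhardsson \cite{astrom}.

\textbf{Time discretization.}
For degenerate diffusions with Lipschitz data, Krylov \cite{krylov99} proved that holding actions on a regular grid loses $O(\delta^{1/6})$. Jakobsen, Picarelli and Reisinger \cite{jpr} improved this to $O(\delta^{1/4})$, which is still the bound used in recent work \cite{bokanowski}. These are the closest earlier results. They allow Lipschitz terminal rewards and H\"older dependence on time, which we do not, but they need the regular grid. Barles and Jakobsen \cite{bj} approximate the same problems by switching systems, in which the controller itself picks the exact switching times. Zhong and Ouyang \cite{zhong} identify the leading loss of a regular clock for finite-state jump processes. For deterministic systems, feedback that works for all sufficiently fine sampling schedules is classical \cite{ks,clss}.

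\textbf{Techniques.}
Our proof borrows four ideas. Comparing the system with an auxiliary \emph{guide} is due to Krasovskii and Subbotin \cite{ks}. Our guide may perturb its coefficients, as in Krylov's shaking method \cite{krylov99,krylov00}. Keeping an accumulated error stationary and Gaussian is an idea from online discrepancy minimization \cite{als,lss}. Absorbing a change of initial condition into later noise is the idea behind Bismut's formula and its use for degenerate systems \cite{bismut,hm}. We combine these with a deconvolution lemma and a stopping lemma for polynomials.

\section{Preliminaries}

We append time to the state $s$ and write $z=(t,s)\in\R^D$, with time coordinate $z^0=t$. Actions lie in a Borel space $\A$. The environment is
\begin{equation}\label{eq:sde}
dZ_t=b(Z_t,a_t)\,dt+\sigma(Z_t,a_t)\,dW_t,\qquad Z_0=z_0=(0,s_0),
\end{equation}
where $W$ is an $m$-dimensional Brownian motion in some filtration. The time component of $b$ is $1$, and the time row of $\sigma$ is $0$. For a time limit $T$, the expected return is
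\[
J=\E\int_0^T r(Z_t,a_t)\,dt .
\]
We denote by $V^*$ the supremum of $J$ over all progressively measurable controls. Vector norms are Euclidean and matrix norms are Frobenius.

\textbf{Standing assumption.}
The functions $b,\sigma,r$ are Borel on $\R^D\times\A$. For some $L\ge1$, they are bounded by $L$ and are $L$-Lipschitz in $z$ for every action.

We take $r\ge0$, which can be arranged by adding a constant. A discount factor can be absorbed into $r$. For convenience, the system keeps running after time $T$ without earning reward.

\section{Action Repetition under Local Triggers}

We first define the class of triggers (Section~\ref{sec:trig}). We then state the guarantee (Section~\ref{sec:main}), show that it is nearly tight (Section~\ref{sec:tight}) and explain the mechanism behind it (Section~\ref{sec:idea}).

\subsection{Local Triggers}\label{sec:trig}

A \emph{trigger} is any mechanism that produces stopping times $0=\tau_0<\tau_1<\cdots$ with $\tau_i\to\infty$. The agent observes $Z_{\tau_i}$ and chooses the action for $[\tau_i,\tau_{i+1})$. The trigger may use the whole past, private randomness and knowledge of the policy.

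\begin{definition}
A trigger is \emph{$\rho$-local} if, for every $i$, every closed interval of length $\rho^2$ contained in $[\tau_i,\tau_{i+1})$ includes a time $t$ with $|Z_t-Z_{\tau_i}|\le\rho$.
\end{definition}

The grace period $\rho^2$ accommodates sensors that sample in discrete time. There are two main examples.

\textbf{Safe regions.}
SAR inspects the state at multiples of $\delta$. It fires when the state is outside the current safe region or the action has lasted $t_{\max}$. Suppose that each safe region lies within distance $d_{\max}$ of the state at the last decision. Its shape and size are otherwise arbitrary and may vary with the history. This trigger is $\rho$-local whenever $d_{\max}+t_{\max}\le\rho$ and $\delta\le\rho^2$, because an interval of length $\rho^2$ inside a repetition contains an inspection that did not end it. The same reasoning applies to the variant $\lambda$-SAR of \cite{park} with $0<\lambda<1$.

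\textbf{Irregular clocks.}
If $\tau_{i+1}-\tau_i\le\rho^2$ for all $i$, the condition holds vacuously. This includes jitter that depends on the state or is chosen by an adversary.

\subsection{One Policy for All Local Triggers}\label{sec:main}

A \emph{locked policy} is a pair of Borel maps $\pi(z)\in\A$ and $h(z,a)>0$. At a decision time at which it is unlocked, it selects $a=\pi(z)$ and locks for a time $h(z,a)$. At decision times during a lock, it repeats the current action. It starts unlocked.

\begin{theorem}\label{th:main}
Under the standing assumption, there is a constant $C=C(L,T,D,m)$ with the following property. For every $\rho\in(0,1/2]$, there is a locked policy whose expected return under every $\rho$-local trigger satisfies
\[
J\ \ge\ V^*-C\rho\log^5(1/\rho).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The two examples above give the following consequences.

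\begin{corollary}\label{cor:sar}
Under the standing assumption, the following hold.
\begin{enumerate}
\item[(a)] Let $\rho=d_{\max}+t_{\max}\le1/2$. One policy loses at most $C\rho\log^5(1/\rho)$ under SAR, simultaneously for all choices of safe regions of radius at most $d_{\max}$ and all $\delta\le\rho^2$.
\item[(b)] Let $\bar\delta\le1/4$. One policy loses at most $C\bar\delta^{1/2}\log^5(1/\bar\delta)$ under every trigger whose gaps are at most $\bar\delta$.
\end{enumerate}
\end{corollary}

In part (a), the policy itself is independent of $\delta$. It can be moved to a sensor with another sampling rate, or paired with another distance function, and it keeps its guarantee as long as the trigger remains $\rho$-local.

\subsection{Tightness}\label{sec:tight}

\begin{proposition}\label{prop:lower}
Let $T=1$, $s_t=W_t\in\R$, $\A=[0,1]$ and $r(z,a)=\frac12-\dist(s-a,\mathbb Z)$. There is an absolute constant $c>0$ such that every piecewise constant control with at most $N\ge1$ action changes in expectation loses at least $c/\sqrt N$. In particular, after decreasing $c$:
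\begin{enumerate}
\item[(a)] under SAR with a ball of fixed radius $d\le1$, with $t_{\max}\ge d^2$ and with any $\delta$, every policy loses at least $cd$;
\item[(b)] under a regular clock of period $\bar\delta\le1$, every policy loses at least $c\bar\delta^{1/2}$.
\end{enumerate}
\end{proposition}

The elementary proof is in Appendix~\ref{app:lower}. Taking $d=t_{\max}=\rho/2$ shows that the loss can be of order $\rho$ even when the trigger is known in advance. In the worst case over environments, facing an unknown and hostile local trigger thus costs at most a polylogarithmic factor more.

\subsection{Why Timing Errors Need Not Accumulate}\label{sec:idea}

A direct approach would take a good control with $N$ switches and execute each switch at the next available decision. The standard stability estimate then gives a state error of order $\rho\sqrt N$. In view of the loss $N^{-1/2}$ in Proposition~\ref{prop:lower}, this argument cannot give more than $\sqrt\rho$. Our proof proceeds differently, in three steps.

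\textbf{The agent can outplay the trigger on polynomials.}
Suppose that the continuation value is a polynomial of degree less than $k$. By requesting a decision slightly early or slightly late, the agent gains at least as much as the trigger can take away through a relative delay of order $k^{-3}$, up to an error of order $e^{-k}$ (Lemma~\ref{lem:request}).

\textbf{A guide with exogenous durations is nearly optimal.}
We compare continuous control with a fictitious system whose holding times are independent of the noise. A mollifier that has the occupation law of every hold as a convolution factor turns its value into an approximate supersolution with no Taylor error (Lemma~\ref{lem:guide}).

\textbf{A hidden offset makes the continuation value smooth.}
The value of the guide is not close enough to a polynomial. We therefore separate the system from the guide by a Gaussian offset, which the guide does not see and which is partly resampled at each step. The continuation value is then smooth in the offset, at a scale that does not shrink as steps accumulate (Lemma~\ref{lem:smooth}). Degenerate noise is harmless because each step reveals the offset only in the directions in which it also refreshes it.

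The guide and the offset appear only in the analysis. The policy is a nearly maximin strategy in a game in which an opponent chooses when each repetition ends.

\section{Conclusion}

For diffusions with bounded Lipschitz coefficients and running reward, the worst-case cost of action repetition is linear, up to logarithms, in the distance that the time--state pair may travel between decisions. One policy achieves this rate for all local triggers. This gives a quantitative basis for both the state locality and the $\delta$-invariance proposed in \cite{park}.

\textbf{Limitations and future directions.}
Theorem~\ref{th:main} concerns what a policy can achieve in a known model, and it does not show that policy gradient methods find such a policy. The constant depends on the dimension, and our estimate of it is exponential in $T$. We do not know whether any logarithmic factor is necessary. Jumps, partial observation, merely Lipschitz terminal rewards and safe regions without a time limit are not covered.

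\section{Broader Impact}

The result is relevant to controllers whose update times are set by sensors, networks or schedulers that the designer does not control. It bounds an expected return. It does not certify hard safety constraints, and it should not be read as doing so.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Constants $c,C$ depend only on $(L,T,D,m)$ and may change from line to line. Since the loss never exceeds $LT$, we may assume that $\rho$ is smaller than any given such constant. Set
\[
k=\lceil 60\log(1/\rho)\rceil,\qquad \eps=\rho k^5,\qquad \Phi(q)=\eps+|q|^8/\eps^7\quad(q\in\R^D).
\]
Our goal is $J\ge V^*-C\eps$. The penalty $\Phi$ satisfies $\Phi(q)\ge\max\{\eps,|q|\}$. For any fixed $C$ and small $\rho$, it also satisfies
\begin{equation}\label{eq:close}
\Phi(q)\le C\rho^{-2}\quad\Longrightarrow\quad |q|\le\sqrt\rho/4,
\end{equation}
because the hypothesis gives $|q|^8\le C\rho^5k^{35}$.

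Besides standard stochastic calculus, we use the Markov brothers' inequality \cite{be}: a real polynomial $p$ of degree at most $k$ on an interval of length $l$ satisfies $\sup|p'|\le(2k^2/l)\sup|p|$.

\subsection{The Timing Game}

The lock time is
\[
h(z,a)=\min\Big\{4\rho,\ \frac{C_0k\rho^2}{|\sigma(z,a)|^2}\Big\},
\]
where $C_0\ge L^2$ is fixed in Lemma~\ref{lem:delay}. We have $\rho^2\le h\le4\rho$. For fixed $\rho$, the function $h$ is Lipschitz in $z$, uniformly in $a$. Moreover,
\begin{equation}\label{eq:comparable}
|z-x|\le\sqrt\rho\quad\Longrightarrow\quad h(z,a)\le10\,h(x,a).
\end{equation}
Indeed, $|\sigma(x,a)|^2\le2|\sigma(z,a)|^2+2L^2\rho$, so $1/h(x,a)\le 2/h(z,a)+2/\rho\le10/h(z,a)$.

\begin{lemma}\label{lem:delay}
Let $Z$ start from $z$ under the constant action $a$, and let $h=h(z,a)$. If $C_0$ is large enough, then with probability at least $1-C\rho^3$, the interval $[h,2h]$ contains closed intervals $I,I'$ of length $\rho^2$ such that $|Z_t-Z_{t'}|>2\rho$ for all $t\in I$, $t'\in I'$.
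\end{lemma}

\begin{proof}
If $h=4\rho$, the time coordinate separates the two ends of $[h,2h]$.

Otherwise, put $\sigma_0=\sigma(z,a)$, so that $|\sigma_0|^2h=C_0k\rho^2$. By the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities, $\sup_{t\le2h}|Z_t-z|$ has $L^8$ norm at most $C\rho\sqrt k$. Hence $\sup_{t\le2h}|\int_0^t(\sigma(Z,a)-\sigma_0)\,dW|$ has $L^8$ norm at most $C\rho^{3/2}\sqrt k$. The drift contributes at most $8L\rho$. Outside an event of probability $C\rho^4k^4\le C\rho^3$, we therefore have
\[
\sup_{t\le2h}|Z_t-z-\sigma_0W_t|\le9L\rho .
\]
Some coordinate of $\sigma_0W$ is a Brownian motion with variance rate $\varsigma^2\in[|\sigma_0|^2/D,\,L^2]$. Put $l=L^2\rho^2/\varsigma^2\ge\rho^2$. The interval $[h,2h]$ contains $\lfloor C_0k/(3DL^2)\rfloor$ consecutive blocks of length $3l$. Call a block good if the minimum of this coordinate on its last third exceeds the maximum on its first third by more than $20L\rho$. By scaling, blocks are good independently with an absolute positive probability. For large $C_0$, a good block exists with probability at least $1-e^{-k}$. Its first and last thirds contain the required intervals.
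\end{proof}

Write $r_T(z,a)=r(z,a)\ind\{z^0<T\}$. For a bounded Lipschitz function $\phi$ on $\{z^0\ge0\}$, define
\[
\mathcal Q\phi(z,a)=\inf_{h(z,a)\le\tau\le2h(z,a)}\E\Big[\int_0^\tau r_T(Z_t,a)\,dt+\phi(Z_\tau)\Big],
\]
where $Z$ starts from $z$ under the constant action $a$, and $\tau$ is a stopping time of $W$. Allowing a larger filtration in which $W$ is a Brownian motion does not lower the infimum, because the lower Snell envelope remains a submartingale there.

Rescale time by $h(z,a)$, so that stopping rules take values in $[1,2]$ for every $z$. By the usual stability estimate for \eqref{eq:sde}, the payoff of a fixed rescaled rule is Lipschitz in $z$. The constant may depend on $\rho$ and $\phi$, but not on the rule or the action. Thus $\phi\mapsto\sup_a\mathcal Q\phi(\cdot,a)$ preserves Lipschitz continuity. Each round lasts at least $\rho^2$, so the iterates starting from $0$ stabilize after finitely many steps. Their limit $U$ is Lipschitz and satisfies
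\[
U=\sup_a\mathcal QU(\cdot,a),\qquad 0\le U(z)\le L(T-z^0)^+ .
\]
By the same uniform continuity, nearly optimal actions and rescaled stopping rules can be chosen constant on the cells of a countable Borel partition. Choose $\pi$ in this way, with $\mathcal QU(z,\pi(z))\ge U(z)-\rho^3$. The policy of Theorem~\ref{th:main} is $(\pi,h)$.

\begin{lemma}\label{lem:game}
\begin{enumerate}
\item[(a)] Under every $\rho$-local trigger, $(\pi,h)$ has $J\ge U(z_0)-C\rho$.
\item[(b)] Let $Z$ start from $z$ under a constant action $a$, and let $R>0$ be a bounded stopping time of $W$. There is a stopping time $\tau$ with $R\le\tau\le R+2\sup_{t\le R}h(Z_t,a)$ and
\[
U(z)\ge\E\Big[\int_0^\tau r_T(Z_t,a)\,dt+U(Z_\tau)\Big]-\rho^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t_j$ be the successive decision times at which the policy is unlocked, and let $h_j$ be the corresponding lock times. If $t_{j+1}>t_j+2h_j$, then $[t_j+h_j,t_j+2h_j]$ lies within one interval $[\tau_i,\tau_{i+1})$. By locality, any two of its subintervals of length $\rho^2$ contain times at which the values of $Z$ are within $2\rho$ of each other. By Lemma~\ref{lem:delay}, this has conditional probability at most $C\rho^3$. Comparing $t_{j+1}$ with $t_{j+1}\wedge(t_j+2h_j)$ gives
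\[
\E\Big[\int_{t_j}^{t_{j+1}}r_T(Z_t,a_t)\,dt+U(Z_{t_{j+1}})\Big]\ge\E U(Z_{t_j})-C\rho^3 .
\]
Sum over the first $\lceil T/\rho^2\rceil$ rounds, after which $U$ vanishes.

(b) Since $U\ge\mathcal QU(\cdot,a)$, concatenating $\eta$-optimal stopping rules gives times $0=t_0<t_1<\cdots$ such that $t_{j+1}-t_j\in[h(Z_{t_j},a),2h(Z_{t_j},a)]$ and
\[
\int_0^{t_j}r_T(Z_t,a)\,dt+U(Z_{t_j})-j\eta
\]
is a supermartingale. Let $\tau$ be the first $t_j\ge R$. Its index is a stopping time with a bound independent of $\eta$. Apply optional stopping and take $\eta$ small.
\end{proof}

It remains to prove $U(z_0)\ge V^*-C\eps$.

\subsection{Early and Late Requests}

Let $B$ be a standard Brownian motion in $\R^m$, and write $X_t=(t,B_t)$. Let $t_*$ be independent of $B$, with density $\beta$ proportional to $\chi^{4k}$ on $[1,2]$, where $\chi(t)=(t-1)(2-t)$. The \emph{reference step} is $\xi=X_{t_*}$. It has density
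\[
\nu(t,w)=\beta(t)(2\pi t)^{-m/2}e^{-|w|^2/(2t)},
\]
and $\E t_*=3/2$. The Beta integrals satisfy $\int_1^2\chi^{j-1}/\int_1^2\chi^{j}=4+2/j\le6$ for $j\ge1$. Hence
\begin{equation}\label{eq:beta}
\E\,\chi(t_*)^{-2k}\le6^{2k},\qquad \Pr(\chi(t_*)\le1/10)\le0.36^k\le e^{-k}.
\end{equation}

\begin{lemma}\label{lem:request}
There is an absolute constant $c_*\in(0,1)$ such that the following holds with $\kappa=c_*k^{-3}$. Let $P(t,w)$ be a polynomial of degree less than $k$. Put $Q=(\partial_t+\frac12\Delta_w)P$ and $M_P=\sup_{0\le t\le3}\E|Q(X_t)|$. There is a stopping time $R$ of $B$, with values in $[1/2,3-\kappa]$, such that every stopping time $\tau\in[R,R+\kappa]$ satisfies
\[
\E P(X_\tau)\ge\E P(\xi)-M_Pe^{-k}.
\]
\end{lemma}

\begin{proof}
Let $\alpha\le1/(4k)$ be chosen below, and put $t_0=t_*-\alpha$. Write $\|\phi\|=\E|\phi(X_{t_0})|$ and $\Theta=\|Q\|+M_Pe^{-k}$.

Where $\chi\ge1/20$, we have $|(\log\beta)'|\le80k$. Thus $\beta(t')\le e^{80}\beta(t'+t)$ whenever $\chi(t')\ge1/10$ and $0\le t\le1/k$. With \eqref{eq:beta} and $C_*=e^{80}$, this gives
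\begin{equation}\label{eq:shift}
\E|Q(X_{t_0+t})|\le C_*\Theta\qquad(0\le t\le1/k).
\end{equation}
The function $Q_t(x)=\E Q(x+X_t)$ is a polynomial in $t$ of degree less than $k$, and $\|Q_t\|\le C_*\Theta$ on $[0,1/k]$ by \eqref{eq:shift}. Apply the Markov brothers' inequality to $t\mapsto\E[\phi(X_{t_0})Q_t(X_{t_0})]$ for each Borel $\phi$ with $|\phi|\le1$. This yields
\begin{equation}\label{eq:markov}
\|Q_t-Q\|\le2C_*k^3t\,\Theta\qquad(0\le t\le1/k).
\end{equation}

For each value of $t_0$, let $R=t_0$ if $Q(X_{t_0})<0$, and let $R=t_0+2\alpha$ otherwise. Denote expectation given $t_0$ by $\E_0$. By Dynkin's formula, every stopping time $\tau\in[R,R+\kappa]$ satisfies
\begin{align*}
\E_0P(X_\tau)\ \ge\ &\E_0P(X_{t_0+\alpha})+\alpha\,\E_0|Q(X_{t_0})|-\int_0^{2\alpha}\E_0|(Q_t-Q)(X_{t_0})|\,dt\\
&-\int_{[0,\kappa]\cup[2\alpha,2\alpha+\kappa]}\E_0|Q(X_{t_0+t})|\,dt .
\end{align*}
The right side does not involve $\tau$. Take $\alpha=1/(8C_*k^3)$ and $\kappa=\alpha/(4C_*)$. By \eqref{eq:shift} and \eqref{eq:markov}, the average of the right side over $t_0$ is at least
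\[
\E P(\xi)+\alpha\|Q\|-(4C_*k^3\alpha^2+2C_*\kappa)\Theta=\E P(\xi)-\alpha M_Pe^{-k}.
\]
Fix a value of $t_0$ at which the right side is at least its average.
\end{proof}

\subsection{Frozen Steps}

For $\theta=(x,a)\in\R^D\times\A$, define a duration and a $D\times(1+m)$ matrix by
\[
H(\theta)=20\,h(x,a)/\kappa,\qquad S(\theta)=\big[\,H(\theta)b(\theta),\ \sqrt{H(\theta)}\,\sigma(\theta)\,\big].
\]
Then $S(\theta)X_t$ is the displacement after time $tH(\theta)$ when the coefficients are frozen at $\theta$. By the definition of $h$,
\begin{equation}\label{eq:sizes}
\rho^2\le H\le\eps/3,\qquad |S|\le C\rho k^3=C\eps/k^2 .
\end{equation}

\begin{lemma}\label{lem:freeze}
Let $\theta=(x,a)$ and $H=H(\theta)$. Let $Z$ start from $y+e+q$ under the constant action $a$. Put
\[
q_t=Z_t-y-e-tb(\theta)-\sigma(\theta)W_t,\qquad \Xi=\Phi(y-x)+\Phi(e).
\]
There is a constant $C_1\ge1$ such that, for every stopping time $\tau\le3H$,
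\[
\E\Phi(q_\tau)\le\Phi(q)+C_1H(\Phi(q)+\Xi),\qquad
\E\int_0^\tau|r(Z_t,a)-r(\theta)|\,dt\le C_1H(\Phi(q)+\Xi).
\]
\end{lemma}

\begin{proof}
The drift and the diffusion coefficient of $q_t$ are bounded by $L|Z_t-x|$. By It\^o's formula and Young's inequality, the drift of $|q_t|^8$ has absolute value at most $C(|q_t|^8+|Z_t-x|^8)$. Also,
\[
Z_t-x=q_t+(y-x)+e+\big(tb(\theta)+\sigma(\theta)W_t\big),
\]
and the last term has $L^8$ norm at most $C\eps$ for $t\le3H$. Gronwall's inequality gives $\E\Phi(q_t)+\E\Phi(Z_t-x)\le C(\Phi(q)+\Xi)$ on $[0,3H]$. Both claims follow by integrating over this interval.
\end{proof}

We now fix
\[
\Lambda(t)=2Le^{2C_1(T+1-t)},\qquad K=2C_1\Lambda(-1),\qquad M_0=2L(T+2).
\]

\subsection{The Guide}

At a position $y\in\R^D$, the guide either stops or chooses any $\theta=(x,a)$. In the second case, it moves to $y+S(\theta)\xi$ and receives
\[
g(y,\theta)=\tfrac32H(\theta)\,r(\theta)\,\ind\{-1<y^0<T\}-KH(\theta)\,\Phi(y-x).
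\]
It may thus use the coefficients of another point $x$, at a price. Value iteration from $0$ increases to a solution of
\begin{equation}\label{eq:guide}
\Vg(y)=\max\Big\{0,\ \sup_\theta\big[g(y,\theta)+\E\Vg(y+S(\theta)\xi)\big]\Big\}.
\end{equation}
Each step raises $y^0$ by at least $H$. Hence $0\le\Vg\le M_0$, and $\mathcal O=\{\Vg>0\}$ is contained in $\{y^0<T\}$.

Since $r\ge0$, each $g(\cdot,\theta)$ is lower semicontinuous. By Fatou's lemma, so are the iterates, $\Vg$ and the bracket in \eqref{eq:guide}. By Lindel\"of's theorem, a supremum of lower semicontinuous functions on $\R^D$ equals the supremum of a countable subfamily. There is therefore a Borel selector $\theta(y)=(x(y),a(y))$ on $\mathcal O$ with
\begin{equation}\label{eq:selector}
g(y,\theta(y))+\E\Vg\big(y+S(\theta(y))\xi\big)\ge\Vg(y)-\rho^3 .
\end{equation}
It follows that $|g(y,\theta(y))|\le C$ and $\Phi(y-x(y))\le C\rho^{-2}$. By \eqref{eq:close},
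\begin{equation}\label{eq:xy}
|y-x(y)|\le\sqrt\rho/4 .
\end{equation}

\begin{lemma}\label{lem:kernel}
There is a probability density $\psi$ on $\R^D$ with $\int\Phi\psi\le C\eps$ and the following property. For every probability measure $\mu$ with $\int|q|^{D+10}\mu(dq)\le\eps^{D+10}$, there is a probability density $\psi_\mu\le2\psi$ such that $\psi_\mu*\mu=\psi$. Both densities are smooth, with integrable derivatives of all orders.
\end{lemma}

\begin{proof}
Let $p=D+9$ and $\omega(x)=(1+|x|)^{-p}$, so that $\omega(x-q)\le(1+|q|)^p\omega(x)$. Let $\mathcal B$ be the Banach space of real continuous functions $\phi$ with $\|\phi\|_\omega=\sup|\phi|/\omega<\infty$ whose Fourier transform is supported in the closed unit ball.

Every $\phi\in\mathcal B$ equals its convolution with a fixed Schwartz function whose Fourier transform is $1$ on that ball. Partial differentiation is therefore bounded on $\mathcal B$, and
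\[
\|\phi-\phi*\mu\|_\omega\le C\|\phi\|_\omega\int|q|(1+|q|)^p\mu(dq).
\]
Let $\psi_0$ be the convolution of $\omega$ with a nonzero, nonnegative Schwartz function with spectrum in the ball, normalized to have integral one. Then $\psi_0\in\mathcal B$, $\psi_0\ge c\omega$, and $\psi_0$ has a finite eighth moment.

If $\int|q|(1+|q|)^p\mu(dq)$ is below a small constant, the operator $\phi\mapsto\phi*\mu$ is inverted on $\mathcal B$ by a Neumann series, and the solution of $\phi*\mu=\psi_0$ satisfies $|\phi-\psi_0|\le c\omega\le\psi_0$. Thus $0\le\phi\le2\psi_0$ and $\int\phi=1$. To finish, dilate space by $C\eps$ with $C$ large enough.
\end{proof}

\begin{lemma}\label{lem:guide}
Let $\Vm(z)=\int\Vg(z+e)\psi(e)\,de$. Then $V^*\le\Vm(z_0)+C\eps$.
\end{lemma}

\begin{proof}
Fix $\theta=(z,a)$ with $0\le z^0<T$. Let $\mathcal L^\theta=b(\theta)\cdot\nabla+\frac12\operatorname{tr}(\sigma(\theta)\sigma(\theta)^\top\nabla^2)$, an operator with constant coefficients. Define the occupation law
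\[
\mu=\tfrac23\,\E\int_0^{t_*}\ind\{S(\theta)X_t\in\cdot\,\}\,dt .
\]
By \eqref{eq:sizes}, Lemma~\ref{lem:kernel} applies to $\mu$. The function $\phi=\int\Vg(\cdot+e)\psi_\mu(e)\,de$ is smooth with bounded derivatives, and $\int\phi(\cdot+q)\mu(dq)=\Vm$. Dynkin's formula gives the exact identity
\[
\E\phi(z+S(\theta)\xi)-\phi(z)=\tfrac32H(\theta)\,\mathcal L^\theta\Vm(z).
\]
By \eqref{eq:guide}, $\Vg(z+e)\ge g(z+e,\theta)+\E\Vg(z+e+S(\theta)\xi)$ for all $e$. Integrate this against $\psi_\mu$, divide by $\frac32H(\theta)$ and use $\psi_\mu\le2\psi$. We obtain
\[
-\mathcal L^\theta\Vm(z)\ \ge\ r(z,a)-2L\int_{|e|\ge\min\{1,T-z^0\}}\psi(e)\,de-C\eps .
\]
The integral of the middle term over $z^0\in[0,T)$ has size at most $2L(T+1)\int|e|\psi(e)\,de\le C\eps$. Apply It\^o's formula to $\Vm(Z_t)$ under an arbitrary control, and use $\Vm(Z_T)\ge0$.
\end{proof}

\subsection{The Hidden Offset}

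Let $\bar\nu$ be $\nu$ conditioned on $|w|^2\le8k$. Its total variation distance from $\nu$ is at most $Ce^{-k}$, and its support lies in a ball of radius $C\sqrt k$. Define the probability kernel
\[
\Gamma_S(d\zeta\mid u)\ \propto\ \exp\big(-|u-S\zeta|^2/(2\eps^2)\big)\,\bar\nu(d\zeta).
\]
Start from $(y_0,e_0)=(y,e)$ with $y^0>-1$. If $y_n\in\mathcal O$, let $S_n,H_n,g_n$ be the values of $S,H,g$ given by the selector at $y_n$. Otherwise, set all three to zero. Draw a fresh $\xi_n\sim\nu$ and put
\begin{equation}\label{eq:chain}
u_n=e_n+S_n\xi_n,\quad \zeta_n\sim\Gamma_{S_n}(\cdot\mid u_n),\quad
y_{n+1}=y_n+S_n\zeta_n,\quad e_{n+1}=u_n-S_n\zeta_n .
\end{equation}
The sum $y_n+e_n$ moves by $S_n\xi_n$, while the guide moves by $S_n\zeta_n$. The pair $(y_n,e_n)$ is constant after $N=\lceil(T+1)/\rho^2\rceil$ steps, and $\sum_nH_n\le T+2$. Define
\[
Y=\sum_{n<N}\big(g_n-KH_n\Phi(e_n)\big)-K\Phi(e_N),\qquad F(y,e)=\E Y .
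\]
By \eqref{eq:sizes}, $\max_n|e_n|$ has $L^{16}$ norm at most $|e|+C\rho^{-2}$. This gives the crude bound
\begin{equation}\label{eq:crude}
\|Y\|_{L^2}\le C\rho^{-23}(1+|e|)^8 .
\end{equation}
For $y\notin\mathcal O$, we have $F(y,e)=-K\Phi(e)$. For $y\in\mathcal O$, with $S,H,g$ given by the selector,
\begin{equation}\label{eq:F}
\begin{aligned}
F(y,e)&=g-KH\Phi(e)+\E\,G_y(e+S\xi)\ \le\ M_0-KH\Phi(e),\\
\text{where}\quad G_y(u)&=\int F(y+S\zeta,\,u-S\zeta)\,\Gamma_S(d\zeta\mid u).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:mean}
If $y^0>-1$ and $e\sim\mathcal N(0,\eps^2I)$, then $\E F(y,e)\ge\Vg(y)-C\eps$.
\end{lemma}

\begin{proof}
Suppose first that each $\xi_n$ is drawn from $\bar\nu$. Assume inductively that $e_n\sim\mathcal N(0,\eps^2I)$ given $\zeta_0,\dots,\zeta_{n-1}$. Under this conditioning, $\Gamma_{S_n}(\cdot\mid u_n)$ is the law of $\xi_n$ given $u_n$. Hence $(\zeta_n,e_{n+1})$ has the same law as $(\xi_n,e_n)$, namely $\bar\nu\otimes\mathcal N(0,\eps^2I)$. This continues the induction.

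Thus the $\zeta_n$ are independent with law $\bar\nu$, and $e_n$ is Gaussian and independent of $H_n$. The offset penalties have total expectation at most $C\eps$. If the $\zeta_n$ had law $\nu$, then \eqref{eq:selector} would give $\E\sum_ng_n\ge\Vg(y)-N\rho^3$.

Each of the two exchanges between $\nu$ and $\bar\nu$ can be made by a coupling that fails with probability at most $CNe^{-k}$. The bound \eqref{eq:crude} holds for either law. By Cauchy--Schwarz, the exchanges cost at most $C\rho^{-23}(Ne^{-k})^{1/2}\le C\rho^6$.
\end{proof}

The selector has no regularity in $y$. The next lemma shows that $G_y$ is nevertheless smooth in the offset.

\begin{lemma}\label{lem:smooth}
For $y\in\mathcal O$ with $y^0>-1$, the function $G_y$ is $C^k$. For every unit vector $v$ and $0\le j\le k$,
\[
\frac{|\partial_v^jG_y(u)|}{j!}\le C\rho^{-23}(1+|u|)^8\Big(\frac{Ck}{\eps}\Big)^j .
\]
\end{lemma}

\begin{proof}
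The value $G_y(u)$ is the expected payoff from step $1$ onward in \eqref{eq:chain}, given $u_0=u$. Write it as an integral over $(\zeta_0,\xi_1,\zeta_1,\dots)$, with $\bar\nu$ as the base measure for each $\zeta_n$ and Lebesgue measure for each $\xi_n$. Once the $\zeta_n$ are fixed, all $y_n,S_n,H_n,g_n$ are fixed. The density $\nu$ is $C^k$ on $\R^{1+m}$, and it and its derivatives have Gaussian decay. The densities $d\Gamma_S/d\bar\nu$ are smooth in $u$, and they and their derivatives grow at most exponentially. Hence $G_y$ is $C^k$, and the differentiations under the integral below are justified.

\emph{Step 1: absorbing a shift.}
Put $v_0=v$ and $\eta_0=|S_0^\top v|/\eps\le1$. For $n\ge1$, put
\[
v_n=(I-S_nS_n^\top/\eps^2)v_{n-1},\qquad \eta_n=|S_n^\top v_{n-1}|/\eps .
\]
These depend only on $\zeta_0,\dots,\zeta_{n-1}$. Since $|S_n|\le\eps$, we have $|v_n|^2\le|v_{n-1}|^2-\eta_n^2$ and $|S_n^\top v_n|/\eps\le\eta_n$. In particular, on every path,
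\begin{equation}\label{eq:energy}
\sum_{n\ge1}\eta_n^2\le1 .
\end{equation}
In the integral for $G_y(u+\lambda\eps v)$, translate each $\xi_n$ by $-\lambda S_n^\top v_{n-1}/\eps$ while keeping all $\zeta_n$ fixed. By induction, $e_n$ becomes $e_n+\lambda\eps v_{n-1}$ and $u_n$ becomes $u_n+\lambda\eps v_n$. The payoff becomes a polynomial $Y(\lambda)$. As in \eqref{eq:crude}, its $L^2$ norm under the unshifted chain is at most $C\rho^{-23}(1+|u|)^8$ for complex $|\lambda|\le1$. Relative to the unshifted chain, the density acquires the factors
\begin{equation}\label{eq:ratios}
\frac{\nu(\xi_n-\lambda S_n^\top v_{n-1}/\eps)}{\nu(\xi_n)}\quad(n\ge1),
\qquad
\frac{\exp(\lambda\,v_n^\top S_n\zeta_n/\eps)}{\int\exp(\lambda\,v_n^\top S_n\zeta/\eps)\,\Gamma_{S_n}(d\zeta\mid u_n)}\quad(n\ge0).
\end{equation}
The first $k$ derivatives of $\nu$ vanish wherever $\nu$ does. Dividing by $\nu(\xi_n)$ therefore loses nothing in the Taylor coefficients at $\lambda=0$ of order at most $k$.

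\emph{Step 2: coefficients of one factor.}
Condition on everything drawn before the variable $\xi_n$ or $\zeta_n$ of a given factor. For $1\le j\le k$, the $j$th Taylor coefficient of that factor has mean zero, because the shifted density integrates to one. We claim that its conditional $L^2$ norm is at most $(C_2k\eta_n)^j$, for a constant $C_2\ge1$. If $\eta_n=0$, the factor equals $1$, so assume $\eta_n>0$.

For the first factor, write $\xi_n=(t,w)$. The explicit formula for $\nu$ shows that the ratio is holomorphic and bounded by $C$ on the disc
\[
|\lambda|\,\eta_n\le c\,\big(k/\chi(t)+|w|^2\big)^{-1}.
\]
By \eqref{eq:beta} and Gaussian moment bounds, $k/\chi(t)+|w|^2$ has $L^{2k}$ norm at most $Ck$. Cauchy's estimate gives the claim. For the second factor, $|v_n^\top S_n\zeta|/\eps\le C\sqrt k\,\eta_n$ on the support of $\bar\nu$. The ratio is thus holomorphic and bounded by $C$ for $|\lambda|\eta_n\le c/\sqrt k$, uniformly in $u_n$. Cauchy's estimate applies again.

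\emph{Step 3: the product.}
Replace each factor in \eqref{eq:ratios} by its Taylor polynomial of degree $k$, and let $\ell(\lambda)$ be the product of these polynomials. For complex $|\lambda|=1/(2C_2k)$, each truncated factor has conditional mean $1$, and its squared modulus has conditional mean at most
\[
1+\Big(\sum_{j\ge1}(\eta_n/2)^j\Big)^2\le1+\eta_n^2 .
\]
The squared moduli of the partial products, divided by the products of these predictable bounds, form a supermartingale. By \eqref{eq:energy}, the product of all the bounds is at most $e^3$. Hence $\E|\ell(\lambda)|^2\le e^3$.

The polynomial $\lambda\mapsto\E[Y(\lambda)\ell(\lambda)]$ has the same Taylor coefficients as $G_y(u+\lambda\eps v)$ up to order $k$. By Cauchy--Schwarz, it is bounded by $C\rho^{-23}(1+|u|)^8$ on the circle $|\lambda|=1/(2C_2k)$. Cauchy's estimate completes the proof.
\end{proof}

\subsection{Comparing the Game with the Guide}

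To account for steps that cross the time limit, put
\[
\bar U(z)=U(z)-L\min\{(z^0-T)^+,1\}\ \ge\ -L .
\]
Let $n(y)=\lceil(T-y^0)^+/\rho^2\rceil$.

\begin{lemma}\label{lem:compare}
There is a constant $C_3$ such that, whenever $z^0\ge0$, $-1<y^0\le T+\eps$ and $e\in\R^D$,
\begin{equation}\label{eq:claim}
\bar U(z)\ \ge\ F(y,e)-\Lambda(y^0)\,\Phi(z-y-e)-C_3\rho^3n(y).
\end{equation}
\end{lemma}

\begin{proof}
Write $q=z-y-e$. If $y\notin\mathcal O$, then
\[
\bar U(z)\ge-L(\eps+|q|+|e|)\ge-\Lambda(y^0)\Phi(q)-K\Phi(e),
\]
which gives \eqref{eq:claim}. This includes the case $n(y)=0$. We proceed by induction on $n(y)$.

Let $y\in\mathcal O$, and let $\theta=(x,a)$, $H$ and $S$ be given by the selector. We may assume that the right side of \eqref{eq:claim} exceeds $-L$. Then \eqref{eq:F} gives $H\Phi(e)+\Phi(q)\le M_0+L$. By \eqref{eq:close} and \eqref{eq:xy}, each of $|e|$, $|q|$ and $|y-x|$ is at most $\sqrt\rho/4$. In particular, $|z-x|\le3\sqrt\rho/4$ and $z^0+3H\le T+1$.

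Run $Z$ from $z$ under the constant action $a$, and set $B_t=W_{Ht}/\sqrt H$ and $X_t=(t,B_t)$.

\emph{Step 1: choosing the request.}
For $X=(t,w)$, define
\[
\Psi(X)=Hr(\theta)\,t+G_y(e+SX),
\]
and let $P$ be its Taylor polynomial at $0$ of degree $k-1$. Put $M=\rho^{-23}$. By Lemma~\ref{lem:smooth} and \eqref{eq:sizes},
\[
|P(X)|\le CM\sum_{j<k}\Big(\frac{C|X|}k\Big)^j,\qquad
|\Psi(X)-P(X)|\le CM(1+|X|)^8\Big(\frac{C|X|}k\Big)^k .
\]
The $L^p$ norm of $\sup_{t\le3}|X_t|$ is at most $C\sqrt p$. For large $k$, it follows that
\[
\E\sup_{t\le3}|\Psi(X_t)-P(X_t)|\le CMe^{-k},\qquad
\sup_{t\le3}\E\sup_{|X-X_t|\le1}|P(X)|\le CM .
\]
The Markov brothers' inequality, applied once or twice along coordinate segments, now gives $M_P\le Ck^4M$. Let $R$ be the stopping time of Lemma~\ref{lem:request} for $P$. Since $Ck^4Me^{-k}\le\rho^3$, every stopping time $\tau\in[HR,\,HR+\kappa H]$ of $W$ satisfies
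\begin{equation}\label{eq:gain}
\E\Psi(X_{\tau/H})\ \ge\ \E\Psi(\xi)-\rho^3\ =\ F(y,e)+KH\Xi-\rho^3 .
\end{equation}
Here $\Xi=\Phi(y-x)+\Phi(e)$, and the equality follows from \eqref{eq:F} and $\E t_*=3/2$.

\emph{Step 2: the opponent's response.}
Apply Lemma~\ref{lem:game}(b) to the request $HR$. Let $\tau$ be the resulting time, truncated at $HR+\kappa H\le3H$. Since $\kappa H=20h(x,a)$, \eqref{eq:comparable} shows that the truncation has no effect unless $Z$ leaves the ball of radius $\sqrt\rho$ around $x$ by time $3H$. Up to that exit, $|\sigma(Z_t,a)|\le|\sigma(\theta)|+L\sqrt\rho$. By BDG and \eqref{eq:sizes}, the displacement stopped at the exit or at time $3H$ has $L^8$ norm at most $C\eps$. The exit therefore has probability at most $C(\eps/\sqrt\rho)^8\le C\rho^3$.

Since $z^0+3H\le T+1$, we also have
\[
\int_0^\tau(r-r_T)(Z_t,a)\,dt\le(U-\bar U)(Z_\tau)-(U-\bar U)(z).
\]
Consequently,
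\begin{equation}\label{eq:step}
\bar U(z)\ \ge\ \E\Big[\int_0^\tau r(Z_t,a)\,dt+\bar U(Z_\tau)\Big]-C\rho^3 .
\end{equation}

\emph{Step 3: the induction hypothesis.}
Put $u=e+SX_{\tau/H}$. With $q_t$ as in Lemma~\ref{lem:freeze}, we have $Z_\tau=y+u+q_\tau$. For $\zeta$ in the support of $\bar\nu$, the point $y'=y+S\zeta$ has time coordinate in $[y^0+H,\,T+\eps]$, so $n(y')\le n(y)-1$. Apply \eqref{eq:claim} to the triple $(Z_\tau,\,y',\,u-S\zeta)$ and average over $\zeta\sim\Gamma_S(\cdot\mid u)$. With $\Lambda'=\Lambda(y^0+H)\ge1$, we obtain
\[
\bar U(Z_\tau)\ \ge\ G_y(u)-\Lambda'\Phi(q_\tau)-C_3\rho^3(n(y)-1).
\]
Insert this into \eqref{eq:step}, and use Lemma~\ref{lem:freeze} and \eqref{eq:gain}:
\begin{align*}
\bar U(z)\ \ge\ F(y,e)&+(K-2C_1\Lambda')H\Xi-\Lambda'(1+2C_1H)\Phi(q)\\
&-C\rho^3-C_3\rho^3(n(y)-1).
\end{align*}
By the choice of $K$ and $\Lambda$, we have $K\ge2C_1\Lambda'$ and $\Lambda'(1+2C_1H)\le\Lambda(y^0)$. The constant $C$ does not depend on $C_3$, so taking $C_3\ge C$ closes the induction.
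\end{proof}

\textbf{End of the proof.}
Apply Lemma~\ref{lem:compare} with $z=z_0$, and average over $e\sim\mathcal N(0,\eps^2I)$. Since $n(y)\le C\rho^{-2}$ and $\Phi\ge\eps$, Lemma~\ref{lem:mean} gives
\[
U(z_0)\ \ge\ \Vg(y)-C\,\Phi(y-z_0)
\]
whenever $|y-z_0|<\min\{1,T\}$. For all other $y$, the same inequality holds with a larger $C$, because $\Vg\le M_0$ and $U\ge0$. Integrating against $\psi(y-z_0)\,dy$ gives $U(z_0)\ge\Vm(z_0)-C\eps$. Lemmas~\ref{lem:guide} and~\ref{lem:game}(a) now yield
\[
J\ \ge\ V^*-C\eps\ \ge\ V^*-C\rho\log^5(1/\rho)
\]
under every $\rho$-local trigger. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Continuous control can keep $\dist(W_t-a_t,\mathbb Z)=0$, so the loss equals $\E\int_0^1\dist(W_t-a_t,\mathbb Z)\,dt$. Divide $[0,1]$ into $n$ equal cells. For $0\le j<n$, put
\[
Y_j=\int_{j/n}^{(j+1/2)/n}\dist\big(W_{t+1/(2n)}-W_t,\ \mathbb Z\big)\,dt .
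\]
Then $\E Y_j\ge c_0n^{-3/2}$ for an absolute constant $c_0\in(0,1)$, and $\E Y_j^2\le n^{-3}$. If the action does not change in the interior of cell $j$, the triangle inequality shows that the loss on this cell is at least $Y_j$.

Let $I_j$ indicate a change in the interior of cell $j$, so that $\sum_j\E I_j\le N$. By Cauchy--Schwarz, the loss is at least
\[
\sum_j\E Y_j-\Big(\sum_j\E Y_j^2\Big)^{1/2}\Big(\sum_j\E I_j\Big)^{1/2}\ \ge\ \frac{c_0}{\sqrt n}-\frac{\sqrt N}{n}.
\]
Taking $n=\lceil4N/c_0^2\rceil$ gives a loss of at least $c/\sqrt N$.

A regular clock allows at most $1/\bar\delta$ changes, which proves (b). Under SAR, the squared increments of $W$ over successive repetitions, truncated at time $1$, have total expectation $1$. Each exit from a safe region contributes at least $d^2$, so there are at most $d^{-2}$ exits in expectation. There are also at most $1/t_{\max}\le d^{-2}$ timeouts. Taking $N=2d^{-2}$ proves (a). \qed

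\end{document}
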